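# ON LINEAR PROGRAMS WITH LOG-CONCAVE RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

Dyer, Frieze and McDiarmid bounded the expected minimum of a linear program whose costs are independent, non-negative and have enough mass near zero. We prove that their inequality holds for dependent costs with any log-concave joint density, with the same constant and under the same condition on each single cost. Their theorem for independent costs is a corollary of ours, and their bound on the moment generating function extends too. A further bound, for all non-negative log-concave costs, needs no condition near zero.

*Key words:* Random linear program, dependent costs, log-concave measure, localisation, assignment problem.

## 1. Introduction

Let $z^*$ be the optimal value of the problem

$$\text{minimise } c\cdot x\quad\text{subject to } Ax=b,\ x\ge0. \tag{1.1}$$

Here $A$ is a fixed $m\times n$ matrix with $m\le n$, the vector $b$ is fixed, and the cost vector $c$ is random and non-negative. Inequalities between vectors are read coordinatewise. Throughout, $\hat x$ denotes an arbitrary fixed feasible solution.

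Suppose that the costs have finite means and that, for some $0<\beta\le1$,

$$E(c_j\mid c_j\ge h)\ge E(c_j)+\beta h \tag{1.2}$$

for all $j$ and all $h>0$ with $\Pr(c_j\ge h)>0$. Dyer, Frieze and McDiarmid [7, Theorem 2.1] proved that if the costs are *independent* then

$$E(z^*)\le\beta^{-1}\max_{|S|=m}\sum_{j\in S}E(c_j)\hat x_j. \tag{1.3}$$

This extends Karp's bound of 2 for the assignment problem with uniform costs [13]. See Steele [16] for an exposition, Frieze and Sorkin [10] for an application, and Chrétien and Corset [6] for lower bounds. Much more is now known about particular problems, such as the limit $\pi^2/6$ for assignment [2], and there are general bounds for set systems that carry a spread measure [9]. These results also concern independent costs.

We show that independence can be replaced by log-concavity, at no loss.

**Theorem 1.1.** *Suppose that the non-negative costs have a log-concave joint density, and that the marginal density of each $c_j$ has limit $\lambda_j>0$ at $0+$. Then*

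$$E(z^*)\le\max_{|S|=m}\sum_{j\in S}\hat x_j/\lambda_j. \tag{1.4}$$

*In particular, for every log-concave density on $R^n_+$ that is non-increasing in each coordinate,*

$$E(z^*)\le2\max_{|S|=m}\sum_{j\in S}E(c_j)\hat x_j. \tag{1.5}$$

Condition (1.2) forces $\lambda_j\ge\beta/E(c_j)$, so (1.4) gives (1.3) for these dependent costs. The constants in (1.4) and (1.5) are best possible. Corollary 2.6 below contains both Theorem 1.1 and the original theorem, including its cases that are not log-concave, and it can improve on (1.3) even for independent costs.

The distributions in (1.5) were proposed as a model for average-case analysis by Frieze, Vempala and Vera [11]. They include costs chosen uniformly subject to any number of budget constraints. The results in [11] on spanning trees and travelling salesman tours are for the uniform distribution on a simplex, and we know of no earlier version of (1.3) for the whole model.

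The proof in [7] conditions on the optimal basis and its costs, after which the other costs are still independent. That step is not available here. Instead we reduce the cost distribution to one of dimension at most $m$, while preserving the mean of the optimal dual solution. The reduction uses the localisation method of Lovász and Simonovits [14], in the form with several constraints developed by Fradelizi and Guédon [8]. The idea of following it by a homothety comes from work on waist inequalities [12, 1].

Section 2 contains the bounds on the mean and the upper tail of $z^*$, with examples. In Section 3 we show that an exponential bound on the joint tails of the costs cannot replace log-concavity: a factor of order $\log m$ may then be lost.

## 2. Main results

A finite Borel measure $\mu$ on $R^n$ is *log-concave* if

$$\mu(\theta K+(1-\theta)K')\ge\mu(K)^\theta\mu(K')^{1-\theta}$$

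for all compact $K,K'$ and $0<\theta<1$. A random vector is log-concave if its distribution is. We use the following standard facts [4, 5].

A non-zero finite measure is log-concave exactly when it is a point mass or has a log-concave density on the affine hull of its support. Such a density is bounded and decays exponentially. Log-concavity is preserved by products, linear images, restriction to closed convex sets, multiplication by an integrable log-concave function, and weak limits of probability measures. If $\mu$ is log-concave then so is the function $v\mapsto\mu\{c:c\ge v\}$.

Let $a_1,\dots,a_n$ be the columns of $A$, and let $r(S)$ be the rank of $\{a_j:j\in S\}$.

**Theorem 2.1.** *Let $c$ be a log-concave random vector in $R^n_+$, and suppose that $\lambda_1,\dots,\lambda_n>0$ satisfy*

$$\Pr(c\ge v)\le e^{-\lambda\cdot v}\quad\text{for all }v\ge0. \tag{2.1}$$

*Number the variables so that $\hat x_1/\lambda_1\ge\dots\ge\hat x_n/\lambda_n$, and let $B$ be the set of $j$ for which $a_j$ is not in the span of $a_1,\dots,a_{j-1}$. Then*

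$$E(e^{tz^*})\le\prod_{j\in B}\frac{\lambda_j}{\lambda_j-t\hat x_j}\quad\text{whenever }t\ge0\text{ and }t\hat x_1<\lambda_1, \tag{2.2}$$

*and*

$$E(z^*)\le\sum_{j\in B}\hat x_j/\lambda_j. \tag{2.3}$$

The set $B$ has $\operatorname{rank}A\le m$ elements. For independent exponential costs these bounds are contained in (2.11) and (2.4) of [7]. Lemma 2.5 will show that (2.1) can usually be read off from the marginals.

We need three lemmas. For $x,c\in R^n_+$ put

$$z_x(c)=\min\{c\cdot\xi:A\xi=Ax,\ \xi\ge0\},$$

so that $z^*=z_{\hat x}(c)$. The minimum is attained at one of finitely many vertices. Hence $z_x$ is continuous, concave, non-decreasing and piecewise linear, and $0\le z_x(c)\le c\cdot x$. If $L$ is the row space of $A$, then duality gives

$$z_x(c)=\max\{x\cdot u:u\in L,\ u\le c\}. \tag{2.4}$$

**Lemma 2.2.** *Fix $x\ge0$, and let $u(c)$ be the maximiser in (2.4) of least Euclidean norm. Then $u$ is continuous on $R^n_+$ and $|u(c)|=O(|c|)$.*

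**Proof.** The maximisers form a polyhedron $\{u:Mu\le q(c)\}$, where $M$ is fixed, $q$ is continuous and $|q(c)|=O(|c|)$. By the Kuhn–Tucker conditions and Carathéodory's theorem, $u$ is its point of least norm if and only if, for some linearly independent (possibly empty) set $I$ of rows and some $\eta$,

$$u=-M_I^{\mathrm T}\eta,\qquad M_Iu=q_I(c),\qquad\eta\ge0,\qquad Mu\le q(c).$$

For fixed $I$, the two equations make $u$ and $\eta$ linear functions of $q(c)$. The two inequalities then define a closed set of vectors $c$. Finitely many such sets cover $R^n_+$, and both assertions follow. □

The next lemma is a version of the localisation principle of [8] with equality constraints. We include a proof.

**Lemma 2.3.** *Let $K\subset R^n$ be compact and convex, and let $F:K\to R^r$ and $\varphi:K\to R$ be continuous. Suppose that some log-concave probability measure $\mu$ on $K$ has $\int F\,d\mu=0$ and $\int\varphi\,d\mu<0$. Then there is such a measure whose support has affine dimension at most $r$.*

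**Proof.** The log-concave probability measures on $K$ under which $F$ has mean zero form a non-empty weakly compact set $\mathcal M$. Among the members of $\mathcal M$ that minimise the mean of $\varphi$, choose one, $\mu_0$, whose barycentre $p$ has greatest Euclidean norm.

Suppose that its support has affine dimension $d>r$. For unit vectors $e$ parallel to the affine hull of the support, let

$$T(e)=\int_{\{e\cdot(c-p)\ge0\}}F\,d\mu_0.$$

The bounding hyperplanes have measure zero and $\int F\,d\mu_0=0$. So $T$ is a continuous odd map from a sphere of dimension $d-1\ge r$ to $R^r$. By the Borsuk–Ulam theorem, $T(e)=T(-e)=0$ for some $e$.

The two corresponding half-spaces have positive measure. Conditioning on them gives measures $\mu_+,\mu_-\in\mathcal M$, of which $\mu_0$ is a proper convex combination. Both therefore minimise the mean of $\varphi$. Their barycentres are distinct and $p$ lies strictly between them. Thus one of them has norm greater than $|p|$, a contradiction. □

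We come to the key step. Its simplest case ($v=w=0$) says that the *mean* of a random dual feasible solution, multiplied by $\theta$, is dual feasible with probability at least $(1-\theta)^m$.

**Lemma 2.4.** *Let $v\ge0$, and let $\mu$ be a non-zero finite log-concave measure with compact support in $\{c:c\ge v\}$. Let $u:R^n_+\to L$ be continuous with $u(c)\le c$. Let $S\subseteq\{1,\dots,n\}$, let $w\in R^n$ vanish outside $S$, and let $0<\theta<1$. Define*

$$\bar u=\frac{\int u\,e^{w\cdot u}\,d\mu}{\int e^{w\cdot u}\,d\mu},\qquad D=\{c:c_j\ge\theta\bar u_j+(1-\theta)v_j\text{ for all }j\in S\}.$$

*Then*

$$\mu(D)\ge(1-\theta)^{r(S)}\int e^{w\cdot(u-\bar u)}\,d\mu. \tag{2.5}$$

**Proof.** We may take $\mu$ to be a probability measure. Let $K$ be its support, which is convex, and write $r=r(S)$. Put

$$g(c)=w\cdot(u(c)-\bar u),\qquad F(c)=e^{g(c)}\,(u_j(c)-\bar u_j)_{j\in S}.$$

Then $\int F\,d\mu=0$. Also $F$ takes values in the projection of $L$ onto the coordinates in $S$, which has dimension $r$.

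Suppose that (2.5) fails. Since $D$ is closed, there is a continuous $\chi\ge1_D$ such that $\varphi=\chi-(1-\theta)^re^g$ has negative mean. Apply Lemma 2.3, keeping $\bar u$, $g$ and $D$ fixed. We obtain a log-concave probability measure $\mu_0$ on $K$, with support of dimension $d\le r$, such that

$$\int F\,d\mu_0=0,\qquad\mu_0(D)<(1-\theta)^rZ,\qquad\text{where }Z=\int e^g\,d\mu_0. \tag{2.6}$$

Let $\nu$ be the probability measure $Z^{-1}e^g\mu_0$, and let $p$ be its barycentre. The first relation in (2.6) says that $\int u_j\,d\nu=\bar u_j$ for $j\in S$. As $w$ vanishes outside $S$ and $u(c)\le c$, we get

$$\int g\,d\nu=0,\qquad p_j\ge\bar u_j\quad(j\in S).$$

In particular, $\theta p+(1-\theta)c\in D$ for every $c\in K$.

If $d=0$, then $\mu_0$ is the point mass at $p$, so $Z=1$ and $\mu_0(D)=1$, contrary to (2.6).

If $d\ge1$, let $f$ be the log-concave density of $\mu_0$ on the relative interior $\Omega$ of its support. Then $p\in\Omega$, so the concave function $\log f$ has a supergradient $s$ at $p$. This means that $f(p)\ge f(c)e^{-s\cdot(c-p)}$ on $\Omega$, and hence

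$$f(\theta p+(1-\theta)c)\ge f(p)^\theta f(c)^{1-\theta}\ge f(c)e^{-\theta s\cdot(c-p)}.$$

A change of variables in $d$ dimensions now gives

$$\begin{aligned}
\mu_0(D)&\ge(1-\theta)^d\int_\Omega f(\theta p+(1-\theta)c)\,dc\\
&\ge(1-\theta)^dZ\int\exp\{-\theta s\cdot(c-p)-g(c)\}\,d\nu(c)\\
&\ge(1-\theta)^dZ.
\end{aligned}$$

The last step is Jensen's inequality, since the exponent has mean zero under $\nu$. As $d\le r$, this again contradicts (2.6). □

**Proof of Theorem 2.1.** Let $\mu$ be the distribution of $c$ restricted to a box $[0,\ell]^n$, without renormalisation. For $0\le x\le\lambda$ define

$$\Psi(x)=\sup_{v\ge0}\ e^{(\lambda-x)\cdot v}\int_{\{c\ge v\}}e^{z_x(c)}\,d\mu(c).$$

Since $z_0=0$, condition (2.1) gives $\Psi(0)\le1$.

Suppose that $0\le x'\le x\le\lambda$ and that, for some set $S$ and some $0\le\theta<1$,

$$\lambda_j-x_j=(1-\theta)(\lambda_j-x'_j)\quad(j\in S),\qquad x_j=x'_j\quad(j\notin S). \tag{2.7}$$

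We claim that

$$\Psi(x)\le(1-\theta)^{-r(S)}\Psi(x'). \tag{2.8}$$

We may assume that $\theta>0$. Let $u(c)$ be given by Lemma 2.2 for $x$, and put $w=x-x'$. Thus $w_j=\theta(\lambda_j-x'_j)$ on $S$, and $w_j=0$ elsewhere. By (2.4),

$$z_x(c)=x'\cdot u(c)+w\cdot u(c)\le z_{x'}(c)+w\cdot u(c).$$

Fix $v\ge0$ with $\mu\{c\ge v\}>0$. The measure $\mu'=e^{z_{x'}}1_{\{c\ge v\}}\mu$ is log-concave, because $z_{x'}$ is concave. Apply Lemma 2.4 to $\mu'$, and with the resulting $\bar u$ set

$$v'_j=\max\{v_j,\ \theta\bar u_j+(1-\theta)v_j\}\quad(j\in S),\qquad v'_j=v_j\quad(j\notin S).$$

Since $D\cap\{c\ge v\}=\{c\ge v'\}$, we obtain

$$\int_{\{c\ge v\}}e^{z_x}\,d\mu\le\int e^{w\cdot u}\,d\mu'\le(1-\theta)^{-r(S)}e^{w\cdot\bar u}\int_{\{c\ge v'\}}e^{z_{x'}}\,d\mu.$$

Moreover,

$$\begin{aligned}
(\lambda-x)\cdot v+w\cdot\bar u&=\sum_{j\in S}(\lambda_j-x'_j)\big((1-\theta)v_j+\theta\bar u_j\big)+\sum_{j\notin S}(\lambda_j-x'_j)v_j\\
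&\le(\lambda-x')\cdot v'.
\end{aligned}$$

Combining these two estimates and taking the supremum over $v$ proves (2.8).

Now let $\rho_j=t\hat x_j/\lambda_j$ and $\rho_{n+1}=0$, so that $1>\rho_1\ge\dots\ge\rho_{n+1}$. For $k=0,\dots,n$ put

$$x^{(k)}_j=\lambda_j\min(\rho_j,\rho_{k+1}),\qquad r_k=r(\{1,\dots,k\}).$$

Then $x^{(0)}=t\hat x$ and $x^{(n)}=0$. The pair $x=x^{(k-1)}$, $x'=x^{(k)}$ satisfies (2.7) with $S=\{1,\dots,k\}$ and $1-\theta=(1-\rho_k)/(1-\rho_{k+1})$. Since $z_{t\hat x}=tz^*$, repeated use of (2.8) gives

$$\int e^{tz^*}d\mu\le\Psi(t\hat x)\le\prod_{k=1}^n\left(\frac{1-\rho_{k+1}}{1-\rho_k}\right)^{r_k}=\prod_{k=1}^n(1-\rho_k)^{r_{k-1}-r_k}=\prod_{k\in B}(1-\rho_k)^{-1}.$$

Letting $\ell\to\infty$ proves (2.2). By Jensen's inequality,

$$tE(z^*)\le-\sum_{j\in B}\log(1-t\hat x_j/\lambda_j),$$

and (2.3) follows on dividing by $t$ and letting $t\downarrow0$. □

We next examine condition (2.1). Call a random vector *separated* if no coordinate is almost surely zero, or almost surely a constant multiple of another. Every vector with a joint density is separated. The argument below is that of Bobkov and Nazarov [3] for monotone densities; see also [11].

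**Lemma 2.5.** *If $c$ is a separated log-concave random vector in $R^n_+$, then (2.1) holds with*

$$\lambda_j=\lim_{h\downarrow0}h^{-1}\Pr(c_j<h)\in[0,\infty).$$

**Proof.** Each $c_j$ is a positive constant or has a bounded unimodal density, so the limit exists and is finite.

For $i\ne j$, the pair $(c_i,c_j)$ either has a bounded density on the plane or is supported on an affine subspace that misses the origin. In both cases $\Pr(c_i<h,\,c_j<h)=O(h^2)$. For fixed $v\ge0$, Bonferroni's inequality therefore gives

$$\Pr(c\ge\varepsilon v)\le1-\varepsilon\lambda\cdot v+o(\varepsilon).$$

By log-concavity and $\Pr(c\ge0)=1$, we have $\Pr(c\ge v)\le\Pr(c\ge\varepsilon v)^{1/\varepsilon}$ for $0<\varepsilon<1$. Now let $\varepsilon\downarrow0$. □

**Proof of Theorem 1.1.** Lemma 2.5 and (2.3) give (1.4). If the joint density is non-increasing in each coordinate, then each marginal density is non-increasing, and so is bounded by $\lambda_j$. Thus $\lambda_j>0$ and $\Pr(c_j>h)\ge1-\lambda_jh$. Integration gives $E(c_j)\ge1/(2\lambda_j)$, which proves (1.5). □

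The following statement treats independent and dependent costs together. Theorem 2.1 of [7] is the case of its last assertion in which every block has size one.

**Corollary 2.6.** *Suppose that the non-negative costs are divided into mutually independent blocks, each of which is either a single cost or a separated log-concave vector. If $\lambda_1,\dots,\lambda_n>0$ satisfy*

$$E\min(c_j,h)\le(1-e^{-\lambda_jh})/\lambda_j\quad\text{for all }j\text{ and all }h>0, \tag{2.9}$$

*then (2.3) holds. In particular, for such costs with finite means, (1.2) implies (1.3).*

**Proof.** Suppose first that $c_j$ forms a block by itself. With the other costs fixed, $z^*$ is a non-decreasing concave piecewise linear function of $c_j$. It is therefore a constant plus a non-negative combination of functions $\min(c_j,h)$ with $0<h\le\infty$. The right side of (2.9) is $E\min(X,h)$, where $X$ is exponential with parameter $\lambda_j$. So replacing $c_j$ by an independent copy of $X$ does not decrease $E(z^*)$. Make this replacement in each block of size one.

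If $c_j$ belongs to a larger block, then (2.9) gives

$$\int_0^h\Pr(c_j<s)\,ds\ge\tfrac12\lambda_jh^2-O(h^3),$$

so the limit in Lemma 2.5 is at least $\lambda_j$. Every block is now log-concave and satisfies (2.1). By independence the same is true of the whole vector, and Theorem 2.1 applies.

For the last assertion, put $G(h)=E\min(c_j,h)$. Condition (1.2) gives

$$E(c_j)\ge E(c_j1_{\{c_j<h\}})+(E(c_j)+\beta h)\Pr(c_j\ge h),$$

which is also true when $\Pr(c_j\ge h)=0$. Since $\beta\le1$, it follows that $E(c_j)\Pr(c_j<h)\ge\beta G(h)$. If $E(c_j)>0$, take $\lambda_j=\beta/E(c_j)$. Then $G'(h)\le1-\lambda_jG(h)$ almost everywhere and $G(0)=0$, which gives (2.9). If $E(c_j)=0$, then (2.9) holds for every $\lambda_j$ and we let $\lambda_j\to\infty$. □

**Examples.**

(1) *Sharpness.* Divide $n=mk$ variables into $m$ groups of size $k$, require each group to sum to $k$, and take every $\hat x_j=1$. For independent exponential costs with parameter 1, $z^*$ is a sum of $m$ independent variables of the same kind. Hence (2.2) and (2.3) are equalities. For independent uniform $[0,1]$ costs, $E(z^*)=mk/(k+1)$, while (1.5) gives $m$. So the factor 2 cannot be reduced.

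(2) *Matchings with budgeted costs.* Let the edge costs of a $k$-regular bipartite graph with vertex set $V$ be chosen uniformly from a polytope $\{c\ge0:Mc\le q\}$, where $M$ has non-negative entries and $q$ has positive entries. Suppose that each cost has mean at most $\alpha$. Taking $\hat x_e=1/k$ in (1.5), the cheapest perfect matching satisfies

$$E(z^*)\le2\alpha|V|/k.$$

For the assignment problem with $\alpha=\frac12$ this is Karp's bound of 2, whatever the budget constraints may be.

(3) *Doubly stochastic costs.* Let the cost matrix of an $N\times N$ assignment problem, $N\ge3$, be uniformly distributed over the doubly stochastic matrices. This distribution is log-concave. It is separated because, given two cells, some permutation uses the first and avoids the second.

The matrices with all entries at least $h<1/N$ form a copy of the whole polytope scaled by $1-Nh$. By symmetry and the union bound,

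$$N^2\Pr(c_{ij}<h)\ge1-(1-Nh)^{(N-1)^2},$$

so we may take $\lambda_{ij}=(N-1)^2/N$. The assignment constraints have rank $2N-1$, and $\hat x_{ij}=1/N$ gives

$$E(z^*)\le(2N-1)/(N-1)^2.$$

(4) *Independent zero–one costs.* Let the costs be independent, equal to 0 with probability $p<\frac12$ and to 1 otherwise. The best constant in (1.2) is $\beta=p$, so the coefficient of $\hat x_j$ in (1.3) is $(1-p)/p$. For $h\le1$ we have

$$(1-p)h\le h-ph^2\le(1-e^{-2ph})/(2p).$$

Thus (2.9) holds with $\lambda_j=2p$, and the coefficient drops to $1/(2p)$.

We turn to the upper tail. The estimate proved in [7, Corollaries 2.5 and 2.6] for independent exponential or uniform costs carries over unchanged.

**Corollary 2.7.** *Under the hypotheses of Theorem 2.1, suppose that $\kappa=\max_j\hat x_j/\lambda_j>0$. Then*

$$\Pr(z^*\ge(1+\delta)m\kappa)\le\exp\{-m(\delta-\log(1+\delta))\}\quad\text{for }\delta>0.$$

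**Proof.** With $t=\delta/((1+\delta)\kappa)$, the right side of (2.2) is at most $(1+\delta)^m$. Apply Markov's inequality. □

By [7, Lemma 2.3], condition (1.2) excludes every cost whose density tends to zero at the origin. Our last bound has no such restriction. For a fixed row vector $y$, the event $yA\le c$ says that $y$ is dual feasible. Put

$$\pi(t)=\sup\{\Pr(yA\le c):y\in R^m,\ y\cdot b\ge t\}.$$

**Theorem 2.8.** *Let $c$ be any log-concave random vector in $R^n_+$. There is a fixed $y\in R^m$ such that*

$$y\cdot b=E(z^*)\quad\text{and}\quad\Pr(\theta yA\le c)\ge(1-\theta)^m\quad\text{for all }0<\theta<1. \tag{2.10}$$

*Moreover, for $t>0$ and $0<\theta<1$,*

$$\pi(t)\le\Pr(z^*\ge t)\le(1-\theta)^{-m}\pi(\theta t). \tag{2.11}$$

**Proof.** Let $u(c)$ be given by Lemma 2.2 for $\hat x$. It is integrable, and its mean lies in $L$, so $E(u(c))=yA$ for some $y$. Then $y\cdot b=\hat x\cdot E(u(c))=E(z^*)$.

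Apply Lemma 2.4 to the distribution of $c$ restricted to $[0,\ell]^n$, with $\ell$ large, $v=w=0$ and $S=\{1,\dots,n\}$. It gives vectors $\bar u_\ell$, tending to $yA$ as $\ell\to\infty$, with

$$\Pr(c\ge\theta\bar u_\ell)\ge(1-\theta)^m\Pr(c\in[0,\ell]^n).$$

The function $v\mapsto\Pr(c\ge v)$ is upper semicontinuous, so (2.10) follows.

The first inequality in (2.11) is weak duality. For the second, assume that $\Pr(z^*\ge t)>0$ and apply (2.10) to $c$ conditioned on the closed convex set $\{z^*\ge t\}$. This gives $y$ with $y\cdot b\ge t$ and

$$\pi(\theta t)\ge\Pr(\theta yA\le c)\ge(1-\theta)^m\Pr(z^*\ge t).\qquad\square$$

For instance, let the costs be independent with $\Pr(c_j\le h)=h^q$ on $[0,1]$, where $q>1$. Then (1.2) fails for every $\beta>0$. With $y$ as in (2.10) and $u_j=\max(0,ya_j)$, we have

$$(1-\theta)^m\le\exp\Big(-\theta^q\sum_ju_j^q\Big).$$

Taking $\theta=1-1/e$ and using Hölder's inequality gives

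$$E(z^*)\le\frac e{e-1}\,m^{1/q}\,\|\hat x\|_{q/(q-1)}.$$

## 3. Dropping log-concavity

Condition (2.1) says that the joint upper tails of the costs are no larger than those of independent exponential variables. One might hope that this alone implies (2.3), at least up to a constant factor. It does not.

**Theorem 3.1.** *For every sufficiently large $m$ there is a program (1.1) with $m$ constraints, a feasible solution $\hat x$ with positive coordinates, and non-negative random costs satisfying (2.1) with $\lambda=\hat x$, such that with probability one*

$$z^*\ge\tfrac16(m-1)\log(m-1).$$

For log-concave costs with these rates, Theorem 2.1 would give $E(z^*)\le m$.

**Proof.** Put $d=m-1$ and $H=\frac16d\log d$. Take one variable $x_\sigma$ for each $\sigma\in\{-1,1\}^d$, with constraints

$$\sum_\sigma x_\sigma=1,\qquad\sum_\sigma x_\sigma\sigma=0,$$

and let $\hat x_\sigma=2^{-d}$. Choose $\xi$ uniformly from the cube $Q=[-d^{-1/2},d^{-1/2}]^d$, which lies in the unit ball, and set

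$$c_\sigma=H\max(0,\,1-\sigma\cdot\xi).$$

Every feasible $x$ has cost at least $H\sum_\sigma x_\sigma(1-\sigma\cdot\xi)=H$. It remains to verify (2.1).

Fix a non-zero $v\ge0$, and let $\delta$ be the proportion of indices $\sigma$ with $v_\sigma>0$. The event $c\ge v$ says that $\xi$ lies in the compact convex set

$$I=\{\xi\in Q:\sigma\cdot\xi\le1-v_\sigma/H\text{ whenever }v_\sigma>0\},$$

which we may suppose is non-empty. For any $\xi\in I$ we have $v_\sigma\le H|1-\sigma\cdot\xi|$, and the average of $(1-\sigma\cdot\xi)^2$ over $\sigma$ is $1+|\xi|^2\le2$. By the Cauchy–Schwarz inequality,

$$\hat x\cdot v\le H\sqrt{2\delta}. \tag{3.1}$$

If $\delta<d^{-3}$, then (3.1) gives $e^{-\hat x\cdot v}\ge1-o(1)$, uniformly in $v$. On the other hand, $\Pr(c\ge v)\le\Pr(\sigma\cdot\xi\le1)$ for any $\sigma$ with $v_\sigma>0$. This last probability does not depend on $\sigma$, and by the central limit theorem it tends to a limit less than 1. So (2.1) holds for large $d$.

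If $\delta\ge d^{-3}$, then Lemma 3.2 below and $\operatorname{vol}(Q)^{1/d}=2/\sqrt d$ give, for large $d$,

$$\Pr(c\ge v)\le\left(\frac{C\log d}{2\sqrt d}\right)^d\le d^{-d/4}\le e^{-\sqrt2H}\le e^{-\hat x\cdot v}.\qquad\square$$

**Lemma 3.2.** *Let $d\ge2$, let $I$ be a non-empty compact convex subset of the unit ball of $R^d$, and put $\psi(s)=\max_{\xi\in I}s\cdot\xi$. If $\psi(\sigma)\le1$ for a proportion at least $d^{-3}$ of the $\sigma\in\{-1,1\}^d$, then*

$$\operatorname{vol}(I)^{1/d}\le C(\log d)/d,$$

*where $C$ is an absolute constant.*

**Proof.** The function $\psi$ is convex and 1-Lipschitz. Let $\sigma$ be uniform on $\{-1,1\}^d$, and let $M$ be a median of $\psi(\sigma)$. Talagrand's inequality for convex Lipschitz functions [17] gives

$$\Pr(|\psi(\sigma)-M|\ge t)\le4e^{-t^2/16}\quad(t>0).$$

The hypothesis therefore forces $M\le1+4\sqrt{\log(4d^3)}$, and hence $E\psi(\sigma)=O(\sqrt{\log d})$.

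The function $a\mapsto E\psi(a_1\sigma_1,\dots,a_d\sigma_d)$ is convex, positively homogeneous and invariant under changes of sign of the $a_i$. So it is at most $(\max_i|a_i|)E\psi(\sigma)$. For a standard Gaussian vector $\gamma$ it follows that

$$E\psi(\gamma)\le E(\max_i|\gamma_i|)\,E\psi(\sigma)=O(\log d).$$

Urysohn's inequality [15, Chapter 1] states that

$$\operatorname{vol}(I)^{1/d}\le\omega_d^{1/d}\,E\psi(\gamma)/E|\gamma|,$$

where $\omega_d$ is the volume of the unit ball. Both $\omega_d^{1/d}$ and $1/E|\gamma|$ are $O(d^{-1/2})$, which completes the proof. □
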